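\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\Ten}{\mathcal{T}}
\newcommand{\T}{\top}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\EX}{\mathbb{E}}

\title{Computing Extreme Z-Eigenvalues of Sparse Tensors in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme Z-eigenvalues of tensors are NP-hard to compute, and the methods used for large hypergraphs only guarantee a stationary point. We prove that sparsity makes the global problem tractable. Consider a tensor of fixed order $k\ge3$ and dimension $n$ in whose form each variable occurs in at most $\Delta$ monomials. A deterministic algorithm, based on local enumeration and series truncation (LEST), computes its spectral norm to $b$ bits in time $n\,\Delta^{O(\Delta^2)}b^{O(\Delta)}$, up to a polynomial in the bit length of the entries. No sign, gap or genericity condition is needed. For a hypergraph of bounded degree, LEST computes both extreme Z-eigenvalues of the adjacency tensor in time linear in $n$ and polynomial in $b$. The exponent $O(\Delta)$ is optimal: under the Exponential Time Hypothesis, no algorithm for the spectral norm runs in time $\phi(\Delta)N^{o(\Delta)}$, where $N$ is the input size plus $b$. Finally, we allow unbounded degrees and give a polynomial-time approximation scheme for tensors whose shadow graph has bounded degeneracy.
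\end{abstract}

\section{Introduction}

Hypergraphs describe interactions among several objects at a time. Those that come from meshes, circuits and molecules may have millions of vertices, but each vertex lies in only a few edges. The associated tensors, such as the adjacency tensor of Cooper and Dutle \cite{CD}, are therefore very large and very sparse.

Qi \cite{Qi} and Lim \cite{Lim} introduced eigenvalues of tensors. The extreme Z-eigenvalues of a symmetric tensor are the maximum and the minimum of its form on the unit sphere. They determine the spectral norm, and their eigenvectors give a best rank-one approximation. Chang, Chen and Qi \cite{CCQ} asked how to obtain the extreme Z-eigenvalues of the tensors of a large hypergraph. Their algorithm CEST exploits sparsity to make each iteration cheap, and it converges to an eigenvector. With $N$ random starts it finds the extreme eigenvalue with probability at least $1-(1-\varsigma)^N$. However, $\varsigma$ depends on the tensor and is only shown to be positive. Shifted power methods \cite{KM} and the method of Chang et al.\ \cite{CDQY} are also local. For general tensors, Hillar and Lim \cite{HL} showed that there is no fully polynomial approximation scheme for the spectral norm unless $\mathrm{P}=\mathrm{NP}$.

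Known global guarantees are of two kinds. The first gives high precision for special tensors. Friedland and Wang \cite{FW} treated symmetric tensors of fixed dimension. Hu et al.\ \cite{HJL} gave a polynomial-time algorithm when all but two dimensions are fixed. Lasserre \cite{Las} found families of cubics and quartics without spurious local minima. Friedland and Gaubert \cite{FG} computed the largest H-eigenvalue of a nonnegative tensor by convex optimization. That approach does not extend to Z-eigenvalues, which remain NP-hard for nonnegative tensors.

The second kind covers more tensors with low precision. For forms with $m$ monomials, Bhattiprolu et al.\ \cite{BGGLT} approximated the spectral norm within a factor $O(\sqrt{m/q})$ in time $n^{O(q)}$. Brand\~ao and Harrow \cite{BH} used covering nets to approximate injective norms with an additive error proportional to a factorization norm. Their cost is exponential in the reciprocal of the error.

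Can sparsity make the extreme eigenvalue itself computable, to any number of digits, in polynomial time?

In this paper, we show that it can, and we determine the degree of the polynomial up to a constant factor. Suppose that the order $k\ge3$ is fixed, each variable occurs in at most $\Delta$ monomials, and the entries have $\tau$ bits. The algorithm LEST computes the spectral norm with relative error $2^{-b}$, together with a vector that attains this accuracy, in time
\[
 n\cdot\Delta^{O(\Delta^2)}\cdot b^{O(\Delta)}\cdot\tau^{O(1)}.
\]
It also computes both extreme Z-eigenvalues of the adjacency tensor of a hypergraph of bounded degree in time linear in $n$ and polynomial in $b$; see Theorem \ref{Th:main} and Corollary \ref{Cor:main}. We know of no earlier algorithm for these problems that is polynomial in $n$ and $b$. Theorem \ref{Th:lower} shows that, under the Exponential Time Hypothesis (ETH), the exponent $O(\Delta)$ cannot be replaced by $o(\Delta)$, whatever computable function of $\Delta$ is allowed in front. Theorem \ref{Th:ptas} gives an approximation scheme for sparse tensors with vertices of large degree, such as the sunflowers tested in \cite{CCQ}.

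The algorithm rests on two facts that fail for matrices. First, an extreme Z-eigenvector decays doubly exponentially with the distance from one vertex. Second, near this eigenvector the problem is strongly concave in all but $O(\Delta)$ directions. Several of our tools have precedents. Doubly exponential tails are known for breathers in anharmonic lattices \cite{RS}, and our splitting argument is a discrete form of Lions' concentration argument \cite{Lio}. Vavasis \cite{Vav} exploited a small number of nonconvex directions in quadratic programming. We eliminate the other directions by a quantitative Lyapunov--Schmidt reduction.

The paper is organized as follows. Section 2 collects definitions and cited results. Section 3 proves localization. In Section 4, we present LEST and bound its cost. The matching lower bound is proved in Section 5. Section 6 treats large degrees, and Section 7 concludes.

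\section{Preliminary on sparse tensors}

The order $k\ge3$ is fixed, and constants in $O(\cdot)$ depend only on $k$. Let $\Ten=(t_{i_1\cdots i_k})$ be a nonzero real symmetric tensor with index set $V=\{1,\ldots,n\}$, and let $f(x)=\Ten x^k$ be its form. As usual, $\Ten x^{k-1}$ and $\Ten x^{k-2}$ are the vector and the matrix obtained by contraction with $x$. A Z-eigenpair is a real solution of $\Ten x^{k-1}=\lambda x$, $\|x\|=1$, where $\|\cdot\|$ is the Euclidean norm. The largest Z-eigenvalue and the spectral norm are
\[
 \lambda(\Ten)=\max_{\|x\|=1}f(x)\qquad\text{and}\qquad\|\Ten\|=\max_{\|x\|=1}|f(x)|.
\]
The smallest Z-eigenvalue is $-\lambda(-\Ten)$. By Banach's theorem \cite{Ban}, the multilinear form of $\Ten$ satisfies
\begin{equation}\label{banach}
 |\Ten(x^{(1)},\ldots,x^{(k)})|\le\|\Ten\|\,\|x^{(1)}\|\cdots\|x^{(k)}\|.
\end{equation}
In particular,
\begin{equation}\label{lip}
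 |f(x)-f(y)|\le k\|\Ten\|\,\|x-y\|\qquad\text{if }\|x\|,\|y\|\le1.
\end{equation}

\begin{Definition}[Maximum degree and shadow]
The tensor $\Ten$ has maximum degree at most $\Delta$ if every variable occurs in at most $\Delta$ monomials of $f$. Its shadow $\Gamma$ is the graph on $V$ in which two distinct indices are adjacent if their variables occur in a common monomial.
\end{Definition}

The adjacency tensor of a $k$-uniform hypergraph has the form $k\sum_e\prod_{i\in e}x_i$, so its maximum degree is that of the hypergraph. For $S\subseteq V$, let $N(S)$ consist of $S$ and its neighbors in $\Gamma$, and let $x_S$ be $x$ with the entries outside $S$ set to zero. Note that $|N(\{i\})|\le k\Delta$.

Let $c$ be the largest modulus of a coefficient of $f$. At a unit vector, a monomial with variable set $e$ has modulus at most $\|x_e\|^2$, and $\sum_e\|x_e\|^2\le\Delta$. Together with \eqref{banach}, this gives
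\begin{equation}\label{coef}
 c/k!\le\|\Ten\|\le c\Delta.
\end{equation}

\begin{Definition}[Balanced tensor]
For an integer $\kappa\ge1$, we call $\Ten$ $\kappa$-balanced if $\|\Ten\|\le\kappa\lambda(\Ten)$.
\end{Definition}

\begin{Lemma}\label{Lem:bal}
At least one of $\Ten$ and $-\Ten$ is $1$-balanced. If $k$ is odd or $\Ten$ is nonnegative, then $\Ten$ is $1$-balanced. If $\Ten$ has maximum degree at most $\Delta$ and every monomial has $k$ distinct variables, then both $\Ten$ and $-\Ten$ are $\Delta$-balanced.
\end{Lemma}
\begin{proof}
The first two assertions are immediate. For the third, restrict $f$ to the variables of a monomial with coefficient $\pm c$. This gives $\lambda(\pm\Ten)\ge ck^{-k/2}$. By the inequality of arithmetic and geometric means, $|f(x)|\le ck^{-k/2}\sum_e\|x_e\|^k\le ck^{-k/2}\Delta$ for $\|x\|=1$.
\end{proof}

An input tensor is a list of nonzero entries, which are integers of at most $\tau$ bits. We count bit operations, except that an operation on indices has unit cost. We assume $\Delta,\tau,b\ge2$. Two results from complexity theory will be needed.

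\begin{Theorem}[Renegar \cite{Ren}]\label{Th:ren}
The real solvability of $s$ polynomial inequalities of degree at most $d\ge2$ in $\ell$ variables, with integer coefficients of $\tau$ bits, can be decided in time $(sd)^{O(\ell)}\tau^{O(1)}$.
\end{Theorem}

Consequently, a rational point of $[-1,1]^\ell$ at which such a polynomial is within $2^{-b}$ of its maximum over the cube can be found in time $(\ell d)^{O(\ell)}(\tau+b)^{O(1)}$. One bisects first on the value and then on the coordinates, using that the Lipschitz constant on the cube is at most $2^\tau d^{O(\ell)}$.

\begin{Theorem}[Chen et al.\ \cite{CHKX}]\label{Th:clique}
Assume ETH, that is, 3-SAT cannot be solved in time subexponential in the number of variables. Then no algorithm decides whether a graph with $m$ vertices has an $r$-clique in time $\phi(r)m^{o(r)}$ with $\phi$ computable.
\end{Theorem}

\section{Localization of extreme Z-eigenvectors}

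In this section, $\Ten$ is $\kappa$-balanced with maximum degree at most $\Delta$, $\lambda=\lambda(\Ten)$, and $x$ is any unit vector with $f(x)=\lambda$.

\begin{Lemma}\label{Lem:loc}
The following assertions hold.
\begin{description}
\item[](i) $\|x_S\|\le\kappa\|x_{N(S)}\|^2$ for every $S\subseteq V$.
\item[](ii) $\|x\|_1\le k\kappa\Delta$.
\item[](iii) If $\|x_Z\|\le\eta<1/(k\kappa)$, then $\Gamma-Z$ has a connected component $S$ with $\|x-x_S\|^2\le2k\kappa\eta$.
\end{description}
\end{Lemma}
\begin{proof}
The eigenvalue equation gives $\lambda x_S=(\Ten x_{N(S)}^{k-1})_S$. By \eqref{banach}, $\|x_S\|\le\kappa\|x_{N(S)}\|^{k-1}$, and (i) follows because $k\ge3$. Summing (i) over all singletons gives (ii).

The variables of a monomial are pairwise adjacent. Hence, summing over the components $S$ of $\Gamma-Z$ and using \eqref{lip}, we get
\[
 \lambda(1-k\kappa\eta)\le f(x-x_Z)=\sum_Sf(x_S)\le\lambda\sum_S\|x_S\|^k\le\lambda\max_S\|x_S\|.
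\]
A component attaining the maximum has $\|x-x_S\|^2=1-\|x_S\|^2\le2k\kappa\eta$.
\end{proof}

Let $B_j(v)$ be the set of vertices at distance at most $j$ from $v$ in $\Gamma$.

\begin{Theorem}\label{Th:decay}
Let $v$ be an index with $|x_v|=\|x\|_\infty$. Then $\|x-x_{B_R(v)}\|\le2^{-b}$ for
\begin{equation}\label{radius}
 R=\lceil\log_2b\rceil+\lceil\log_2\log_2(k\Delta)\rceil+(18k\kappa^3)^2.
\end{equation}
\end{Theorem}
\begin{proof}
Write $B_j=B_j(v)$, $a_j=\|x_{B_j}\|$ and $t_j=\|x-x_{B_j}\|$. We apply Lemma \ref{Lem:loc}(i) to $B_j$ and to $V\setminus B_{j+1}$, and obtain
\begin{equation}\label{recur}
 \kappa a_j\le(\kappa a_{j+1})^2\qquad\text{and}\qquad\kappa t_{j+1}\le(\kappa t_j)^2.
\end{equation}
Since $1\le\|x\|_\infty\|x\|_1$, part (ii) gives $\kappa a_0\ge1/(k\Delta)$. Hence $\kappa a_{j_0}\ge1/2$ for $j_0=\lceil\log_2\log_2(k\Delta)\rceil$.

Put $\eta=1/(18k\kappa^3)$. The layers $B_j\setminus B_{j-1}$ are disjoint, so there is $j_1\in(j_0,j_0+\eta^{-2}]$ such that $Z=B_{j_1}\setminus B_{j_1-1}$ has $\|x_Z\|\le\eta$. By part (iii), a component $S$ of $\Gamma-Z$ satisfies $\|x-x_S\|\le1/(3\kappa)<a_{j_0}$. Thus $S$ meets $B_{j_0}$. It is connected and avoids $Z$, so it lies in $B_{j_1}$. Therefore $\kappa t_{j_1}\le1/3$, and \eqref{recur} gives $t_{j_1+\ell}\le3^{-2^\ell}$. Take $\ell=\lceil\log_2b\rceil$.
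\end{proof}

The ball in this theorem may contain a number of vertices polynomial in $b$. A general global method on that ball would cost an exponential of this number. The next two lemmas allow us to avoid this cost. The first finds the eigenvector to a fixed accuracy.

\begin{Lemma}\label{Lem:net}
Let $1/\delta\ge2$ be an integer and $s=16k^6\kappa^6\Delta^2\delta^{-8}$. From $\Gamma,\Delta,\kappa$ and $\delta$ one can enumerate a list of $n\,s^{O(s)}$ rational vectors, with entries of $O(\log s)$ bits, such that every vector $\rho x$ with $0\le\rho\le2$ is within $3\delta$ of a member of the list.
\end{Lemma}
\begin{proof}
Put $\eta=\delta^2/(2k\kappa)$ and $Z=\{i:|x_i|<s^{-1/2}\}$. By Lemma \ref{Lem:loc}(ii), $\|x_Z\|^2\le s^{-1/2}k\kappa\Delta=\eta^2$. Part (iii) gives a connected set $S\subseteq V\setminus Z$ with $\|x-x_S\|\le\delta$, and clearly $|S|\le s$.

Every connected set of at most $s$ vertices is the vertex set of a walk of length $2s$ that may pause. There are at most $n(k\Delta)^{2s}$ such walks. For each of them, list all vectors supported on it whose entries are multiples of $\delta/s$ in $[-2,2]$. One of these vectors is within $\delta$ of $\rho x_S$.
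\end{proof}

The second lemma limits the number of large eigenvalues of the Hessian.

\begin{Lemma}\label{Lem:frob}
For all $y\in\mathbb{R}^n$, we have $\|\Ten y^{k-2}\|_F^2\le k^2\Delta\|\Ten\|^2\|y\|^{2k-4}$.
\end{Lemma}
\begin{proof}
Let $S_{ij}$ be the set of indices that occur among $i_3,\ldots,i_k$ in a nonzero entry $t_{iji_3\cdots i_k}$. The $(i,j)$ entry of $\Ten y^{k-2}$ depends only on $y_{S_{ij}}$. By \eqref{banach}, its square is at most $\|\Ten\|^2\|y\|^{2k-6}\|y_{S_{ij}}\|^2$. Each index lies in $S_{ij}$ for at most $k^2\Delta$ pairs $(i,j)$. Summing over the pairs proves the lemma.
\end{proof}

\section{The LEST algorithm}

First, we show how to pass from a rough approximation of a global maximizer to the optimal value. The maximizer may be degenerate or nonisolated, and other local maximizers may lie arbitrarily close to it. Then we combine this step with Section 3.

\subsection{A power series removes all but a few variables}

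In this subsection, $\Ten$ is rational and $\kappa$-balanced, has maximum degree at most $\Delta$, and is scaled so that $1\le\lambda=\lambda(\Ten)\le2$. In the spirit of Han \cite{Han}, we use the unconstrained merit function
\[
 F(x)=\frac1kf(x)-\frac1{2k}(x^\T x)^k.
\]
For $x\ne0$ and $a=f(x)/\|x\|^k$, we have $2kF(x)=a^2-(a-\|x\|^k)^2$. Hence $\max F=\lambda^2/(2k)$, and the maximizers of $F$ are the unit maximizers of $f$ multiplied by $\lambda^{1/k}$. Since $F(x)>0$ forces $a>0$, we also have
\begin{equation}\label{merit}
 F(x)\ge\max F-2^{-b}/(2k)\quad\Longrightarrow\quad f(x)/\|x\|^k\ge(1-2^{-b})\lambda.
\end{equation}

Put $\delta=1/(C_0\kappa)$, where $C_0$ is a sufficiently large integer depending only on $k$. Suppose that we know a rational vector $y$ with
\begin{equation}\label{close}
 \|y-x_*\|\le3\delta\qquad\text{for some maximizer $x_*$ of $F$}.
\end{equation}
Then $\|y\|\le3$ and $\|y\|^{2k-2}\ge3/4$. With $M=(k-1)\Ten y^{k-2}$,
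\[
 \nabla^2F(y)=M-\|y\|^{2k-2}I-(2k-2)\|y\|^{2k-4}yy^\T\preceq M-\tfrac34I.
\]
We have $\|M\|=O(\kappa)$ by \eqref{banach}, and $\|M\|_F^2=O(\kappa^2\Delta)$ by Lemma \ref{Lem:frob}. We compute an approximate eigendecomposition of $M$ and keep the eigenvalues above $1/8$. In polynomial time, this gives a rational $n\times r$ matrix $U$ with
\[
 r=O(\kappa^2\Delta),\qquad\|U\|=O(\kappa),\qquad M-UU^\T\preceq\tfrac14I.
\]
Thus $H=UU^\T-\nabla^2F(y)\succeq\frac12I$. Let $g=\nabla F(y)$, and define
\[
 K(z)=H^{-1}\bigl(\nabla F(y+z)-g-\nabla^2F(y)z\bigr),\qquad W=H^{-1}[\,g\ \ U\,].
\]
For $u\in\mathbb{R}^{r+1}$, let $z_1(u)=Wu$. For $j\ge2$, let $z_j(u)$ be the homogeneous part of degree $j$ of $K(z_1(u)+\cdots+z_{j-1}(u))$. Finally, put
\[
 p_D(u)=y+z_1(u)+\cdots+z_D(u).
\]

\begin{Lemma}\label{Lem:chart}
Suppose that \eqref{close} holds. Then there is $u_*\in[-1,1]^{r+1}$ such that $\|p_D(u_*)-x_*\|\le2^{-D}$ for all $D\ge1$.
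\end{Lemma}
\begin{proof}
The homogeneous parts of $K$ have degrees $2,\ldots,2k-1$. They come from real multilinear maps of norm $O(\kappa)$, because of \eqref{banach}, $\|y\|\le3$ and $\|H^{-1}\|\le2$. Splitting the arguments into real and imaginary parts shows that their norms over $\mathbb{C}^n$ are larger by a factor of at most $2^{2k}$. So there is $C_1\ge1$, depending only on $k$, such that
\[
 \|K(z)-K(z')\|\le C_1\kappa\max(\|z\|,\|z'\|)\,\|z-z'\|
\]
on the complex unit ball. Put $\rho=1/(4C_1\kappa)$. For $\|w\|<\rho$, the map $z\mapsto w+K(z)$ sends the closed complex ball of radius $2\rho$ into itself and has Lipschitz constant $1/2$ there. Its unique fixed point $\Psi(w)$ is a uniform limit of polynomials in $w$. Hence $\Psi$ is holomorphic, and $\Psi(0)=0$. By Cauchy's estimate on complex lines, its homogeneous parts satisfy
\begin{equation}\label{cauchy}
 \|\Psi_j(w)\|\le2\rho\,(\|w\|/\rho)^j\qquad\text{for all }w\in\mathbb{C}^n.
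\end{equation}
Comparing homogeneous parts in $\Psi(w)=w+K(\Psi(w))$ gives $z_j(u)=\Psi_j(Wu)$.

Let $z_*=x_*-y$ and $w_*=z_*-K(z_*)$. If $C_0$ is large, then $\|z_*\|\le\rho/4$ and $\|U^\T z_*\|\le1$. Thus $\|w_*\|\le\rho/2$ and $\Psi(w_*)=z_*$. The equation $\nabla F(x_*)=0$ reads
\[
 g+(UU^\T-H)z_*+HK(z_*)=0.
\]
This means that $w_*=Wu_*$ with $u_*=(1,U^\T z_*)$. By \eqref{cauchy}, we conclude that $\|p_D(u_*)-x_*\|\le2\rho\sum_{j>D}2^{-j}\le2^{-D}$.
\end{proof}

\begin{Lemma}\label{Lem:refine}
Suppose that \eqref{close} holds and the entries of $\Ten$ and $y$ have at most $\tau$ bits. Then a rational $x\ne0$ with $f(x)/\|x\|^k\ge(1-2^{-b})\lambda$ can be found in time
\begin{equation}\label{budget}
 (\kappa\Delta b)^{O(\kappa^2\Delta)}(n\tau)^{O(1)}.
\end{equation}
\end{Lemma}
\begin{proof}
The function $F$ has Lipschitz constant $O(\kappa)$ on the ball of radius $3$. By Lemma \ref{Lem:chart}, a choice $D=b+O(\log(2\kappa))$ ensures $F(p_D(u_*))\ge\max F-2^{-b}/(4k)$. We maximize $F\circ p_D$ over $[-1,1]^{r+1}$ with error $2^{-b}/(4k)$, and return $x=p_D(u)$ for the resulting point $u$. This is correct by \eqref{merit}.

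All polynomials in $u$ that we form have $r+1$ variables and degree at most $2kD$, so they have $D^{O(r)}$ terms. The entries of $W$ and the coefficients of $K$ have a common denominator $Q$ with $(n\tau\kappa)^{O(1)}$ bits. Since $K$ has no terms of degree below two, induction shows that $Q^{2j-1}z_j$ has integer coefficients. By \eqref{cauchy} on the unit polydisc, the coefficients of $z_j$ have modulus at most $(\sqrt{r+1}\,\|W\|/\rho)^j$. Hence all coefficients have $(n\tau\kappa D)^{O(1)}$ bits. The bound \eqref{budget} now follows from Theorem \ref{Th:ren} and the remark after it.
\end{proof}

\subsection{Local enumeration finds the global optimum}

It remains to try every location, scale and starting vector. Algorithm LEST does so. A trial with wrong guesses is harmless, since no nonzero vector has $f(x)/\|x\|^k>\lambda(\Ten)$.

\renewcommand{\thealgorithm}{LEST}
\begin{algorithm}[h]
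\caption{Local enumeration and series truncation.}
\begin{algorithmic}[1]
\STATE Given $\Ten,\Delta,\kappa,b$, find the largest modulus $c$ of a coefficient of $f$. Define $R$ by \eqref{radius} with $b+1+\lceil\log_2(k\kappa)\rceil$ in place of $b$.
\FOR{each $v\in V$ and each power of two $\sigma\in[c/(4\kappa\, k!),\,c\Delta]$}
\STATE Let $\Ten_v$ be the restriction of $\Ten$ to $B_R(v)$.
\STATE Form the list of Lemma \ref{Lem:net} for $\Ten_v$, with $2\kappa$ in place of $\kappa$ and $\delta=1/(2C_0\kappa)$.
\STATE For each $y$ in the list, run Lemma \ref{Lem:refine} on $\Ten_v/\sigma$ with parameters $2\kappa$ and $b+1$. Abandon the trial if a step is undefined or its time bound is exceeded.
\ENDFOR
\STATE Among the vectors found with $f(x)>0$, return one maximizing $f(x)^2/(x^\T x)^k$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{Th:main}
Suppose that $\Ten$ is $\kappa$-balanced and has maximum degree at most $\Delta$. Then LEST returns a rational vector $x\ne0$ with
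\[
 (1-2^{-b})\lambda(\Ten)\le\frac{\Ten x^k}{\|x\|^k}\le\lambda(\Ten)
\]
in time $n\,2^{(\kappa\Delta)^{O(1)}}b^{O(\kappa^2\Delta)}\tau^{O(1)}$. For $\kappa=1$, the time is $n\,\Delta^{O(\Delta^2)}b^{O(\Delta)}\tau^{O(1)}$.
\end{Theorem}
\begin{proof}
By Theorem \ref{Th:decay} and \eqref{lip}, some $v$ has $\lambda(\Ten_v)\ge(1-2^{-b-1})\lambda(\Ten)$. Since $\|\Ten_v\|\le\|\Ten\|$, this restriction is $2\kappa$-balanced. By \eqref{coef}, one of the scales $\sigma$ gives $1\le\lambda(\Ten_v/\sigma)\le2$. By Lemma \ref{Lem:net}, one of the vectors $y$ then satisfies \eqref{close}. This trial is completed and produces a value of at least $(1-2^{-b-1})^2\lambda(\Ten)\ge(1-2^{-b})\lambda(\Ten)$.

Each ball has at most $n'=(k\Delta)^R=\Delta^{O(\kappa^6+\log\Delta)}b^{O(\log\Delta)}$ vertices. For each $v$ there are $O(\log(\kappa\Delta))\,n's^{O(s)}$ trials, where $s=O(\kappa^{14}\Delta^2)$. Each trial, including the comparison of its output, costs $(\kappa\Delta b)^{O(\kappa^2\Delta)}(n'\tau)^{O(1)}$. Multiplying these bounds completes the proof.
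\end{proof}

\begin{Corollary}\label{Cor:main}
The following quantities can be computed with relative error $2^{-b}$, together with vectors attaining this accuracy.
\begin{description}
\item[](i) The spectral norm of any symmetric tensor of maximum degree at most $\Delta$, in time $n\,\Delta^{O(\Delta^2)}b^{O(\Delta)}\tau^{O(1)}$.
\item[](ii) The spectral norm of any $n_1\times\cdots\times n_k$ tensor in which fixing one index leaves at most $\Delta$ nonzero entries, in the same time with $n=n_1+\cdots+n_k$.
\item[](iii) The largest and the smallest Z-eigenvalue of the adjacency tensor of a $k$-uniform hypergraph of fixed maximum degree, with edge weights of either sign, in time linear in $n$ and polynomial in $b$ and $\tau$.
\end{description}
\end{Corollary}
\begin{proof}
For (i), run LEST on $\Ten$ and $-\Ten$ with $\kappa=1$ and keep the better result. For (ii), regard the multilinear form as a form in $n$ variables. It is $1$-balanced, and its maximum on the sphere is $k^{-k/2}$ times the required norm. For (iii), use Lemma \ref{Lem:bal} and take $\kappa=\Delta$.
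\end{proof}

For a prescribed end of the spectrum, some condition such as balance is necessary. Given integers $a_1,\ldots,a_n$, consider the quartic
\[
 -\sum_{i=1}^{n-1}(x_i^2-x_{i+1}^2)^2-\sum_{i=1}^n(y_i-y_{i-1}-a_ix_i)^4,\qquad y_0=y_n=0.
\]
It has bounded maximum degree. Its largest Z-eigenvalue is zero exactly when $\sum\pm a_i=0$ for some choice of signs, and deciding this is NP-complete.

\section{Hardness analysis}

We now prove that the exponent of $b$ must grow linearly with $\Delta$. First, we encode the $r$-clique problem as a trigonometric polynomial in $r$ angles. Second, we build a tensor of maximum degree $O(r)$ whose maximizers have $r$ free phases, and whose small entries carry all the required frequencies. Finally, a perturbation transfers the maximum of the polynomial to a late digit of the eigenvalue.

In this section, $r\ge2$, and $C$ denotes positive constants that depend computably on $k$ and $r$. They may change from line to line.

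\subsection{Cliques as trigonometric polynomials}

Let $G$ be a graph on $\{1,\ldots,m\}$. The Fej\'er kernels
\[
 p_u(\theta)=\Bigl|\frac1m\sum_{a=0}^{m-1}e^{\ii a(\theta-2\pi u/m)}\Bigr|^2,\qquad u=1,\ldots,m,
\]
are nonnegative, sum to one, and satisfy $p_u(2\pi u/m)=1$. Summing over ordered pairs of adjacent vertices, write
\[
 \sum_{u\sim v}p_u(\theta)p_v(\theta')=\sum_{|a|,|a'|<m}c_{aa'}e^{\ii(a\theta+a'\theta')}.
\]
This function takes values in $[0,1]$, so $|c_{aa'}|\le1$. Define
\[
 P(\theta_1,\ldots,\theta_r)=\sum_{i<j}\ \sum_{|a|,|a'|<m}c_{aa'}e^{2\ii(a\theta_i+a'\theta_j)}.
\]
It is the expected number of adjacent pairs among $r$ independent random vertices, the $i$th of which equals $u$ with probability $p_u(2\theta_i)$. Every deterministic choice of $r$ vertices occurs for some angles. Hence $P_*=\max P$ is an integer, and $P_*=\binom r2$ exactly when $G$ has an $r$-clique.

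\subsection{A sparse tensor evaluates the polynomial}

A complex variable stands for two real variables. With $z_1,\ldots,z_r$ and $y_{ij}$ complex and $t$ real, let
\[
 f_0=\begin{cases}\displaystyle\sum_{i<j}\RE(\bar y_{ij}z_iz_j)&\text{if }k=3,\\[3mm]
 \displaystyle t^{k-4}\Bigl(t^2\sum_i|z_i|^2-2^{-k}\sum_i|z_i|^4\Bigr)&\text{if }k\ge4.\end{cases}
\]
This form has maximum degree $O(r)$. Let $\lambda_0>0$ be its maximum on the sphere.

\begin{Lemma}\label{Lem:root}
There are $\rho_0>0$ and $\vartheta\in(0,1]$, computable from $k$ and $r$, such that
\begin{equation}\label{loj}
 \max_i\bigl||z_i|-\rho_0\bigr|\le C(\lambda_0-f_0)^\vartheta
\end{equation}
on the unit ball. If $k$ is even, then $f_0\ge-2^{-k}>-\lambda_0$ on this ball.
\end{Lemma}
\begin{proof}
Consider a point of the sphere and put $s=\sum|z_i|^2$. If $k=3$, the Cauchy--Schwarz inequality gives $f_0\le s\sqrt{(1-s)(r-1)/(2r)}$. For $0<s<1$, equality is attainable and requires all $|z_i|$ to be equal. The bound is largest only at $s=2/3$.

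Let $k\ge4$. If the bracket in $f_0$ is nonpositive, then $|f_0|\le2^{-k}$. Otherwise,
\[
 f_0\le(1-s)^{(k-4)/2}\,s\,(1-s-2^{-k}s/r).
\]
Again equality is attainable and requires equal moduli. The right side is strictly log-concave where it is positive, and at $s=1/2$ it is at least $2^{-k/2}(1-2^{-k})>2^{-k}$. So it has a unique maximizer, and the last assertion follows.

In both cases there is $\rho_0>0$ such that $|z_i|=\rho_0$ for all $i$ wherever $f_0=\lambda_0$ on the ball. Now \eqref{loj} is the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}. It states that if $\varphi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le C|\varphi|^\vartheta$ for some $C,\vartheta>0$. The numbers $\lambda_0,\rho_0$ and valid rational constants $C,\vartheta$ are computable by quantifier elimination.
\end{proof}

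Let $\alpha\in\mathbb{Z}_{\ge0}^4$ have a coordinate sum $|\alpha|$ divisible by $p$. Take a sorted deck with $\alpha_j$ cards of type $j$ and deal it cyclically into $p$ hands. This gives
\[
 \alpha=\alpha^{(1)}+\cdots+\alpha^{(p)},\qquad|\alpha^{(s)}|=|\alpha|/p,\qquad\|\alpha^{(s)}-\alpha/p\|_\infty<1.
\]
A given vector is a hand of at most $(2p)^4$ vectors $\alpha$.

Put $q=k-1$, and let $L$ be the least integer with $q^L\ge2m$. For each pair $e=(i,j)$ with $1\le i<j\le r$, each $\ell=1,\ldots,L$ and each $\alpha$ with $|\alpha|=q^\ell$, we introduce a complex variable $w_{e,\alpha}$ of level $\ell$. At level $0$, where $\alpha$ is one of the four unit vectors, $w_{e,\alpha}$ denotes $z_i,\bar z_i,z_j,\bar z_j$ respectively. The number $m'=kq^L/2-m\ge m$ is an integer. For $|a|,|a'|<m$, the vector
\[
 \omega_{aa'}=(m+a,\,m-a,\,m'+a',\,m'-a')
\]
has sum $kq^L$, so it can be dealt into $k$ hands of level $L$. Let $\gamma=2^{-m}$, and let $\tilde c_{aa'}$ be a dyadic approximation of $c_{aa'}$ with $O(m)$ bits and error at most $\gamma$. We define three forms of degree $k$:
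\begin{gather*}
 f_1=f_0+\gamma\sum_e\sum_{\ell=1}^L\sum_{|\alpha|=q^\ell}\RE\Bigl(\bar w_{e,\alpha}\prod_{s=1}^qw_{e,\alpha^{(s)}}\Bigr),\\
 h=\sum_e\sum_{|a|,|a'|<m}\RE\Bigl(\tilde c_{aa'}\prod_{s=1}^kw_{e,\omega_{aa'}^{(s)}}\Bigr),\qquad f_2=f_1+\gamma h.
\end{gather*}
A variable of positive level occurs in $O(1)$ terms, and $z_i$ occurs in $O(1)$ terms for each pair containing $i$. Each term expands into $O(1)$ real monomials. Hence $f_1$ and $f_2$ have maximum degree $O(r)$. They have at most $Cm^3$ variables, and their coefficients have $O(m)$ bits after clearing denominators.

Let $\lambda_1,\lambda_2$ be their maxima on the sphere. By \eqref{coef}, $|f_\nu-f_0|\le C\gamma$ on the sphere, and so $|\lambda_\nu-\lambda_0|\le C\gamma$ for $\nu=1,2$. Define $\rho_\ell=\gamma\rho_{\ell-1}^q/(k\lambda_0)$ for $\ell=1,\ldots,L$.

\begin{Lemma}\label{Lem:read}
There is a computable $m_0(r)$ with the following property. If $m\ge m_0(r)$, $x$ is a unit maximizer of $f_1$ or $f_2$, and $\theta_i=\arg z_i$, then
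\[
 |h(x)/\rho_L^k-P(\theta)|\le1/10.
\]
\end{Lemma}
\begin{proof}
Let $x$ maximize $f_\nu$. For $e=(i,j)$, put
\[
 \chi_{e,\alpha}=\exp\bigl(\ii(\alpha_1-\alpha_2)\theta_i+\ii(\alpha_3-\alpha_4)\theta_j\bigr),\qquad
 E_\ell=\max_{e,\ |\alpha|=q^\ell}|w_{e,\alpha}/\rho_\ell-\chi_{e,\alpha}|.
\]
Note that $\chi_{e,\alpha+\beta}=\chi_{e,\alpha}\chi_{e,\beta}$. Since $f_0(x)\ge\lambda_0-C\gamma$, \eqref{loj} gives $E_0\le C\gamma^\vartheta$.

Consider a variable $w_{e,\alpha}$ of level $\ell\ge1$. Apart from the term containing $\bar w_{e,\alpha}$, it occurs in $O(1)$ terms of $f_\nu$. Each of them has a coefficient of modulus at most $2\gamma$ and at least two factors of level $\ell$, one of which survives differentiation. All variables have modulus at most one. Hence the eigenvalue equation yields
\[
 \Bigl|k\lambda_\nu w_{e,\alpha}-\gamma\prod_{s=1}^qw_{e,\alpha^{(s)}}\Bigr|\le C\gamma\rho_\ell(1+E_\ell).
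\]
We divide by $k\lambda_0\rho_\ell=\gamma\rho_{\ell-1}^q$ and use $|\lambda_\nu-\lambda_0|\le C\gamma$. This gives
\[
 E_\ell\le(1+E_{\ell-1})^q-1+C\gamma(1+E_\ell).
\]
If $E_{\ell-1}\le1$ and $C\gamma\le1/2$, it follows that $E_\ell\le2^kE_{\ell-1}+2C\gamma$. Since $2^L\le4m$, induction gives $E_\ell\le Cm^k2^{-\vartheta m}\le1$ for all $\ell\le L$ when $m$ is large. Finally, $\chi_{e,\omega_{aa'}}=e^{2\ii(a\theta_i+a'\theta_j)}$, and therefore
\[
 |h(x)/\rho_L^k-P(\theta)|\le Cm^2(E_L+\gamma)\le Cm^{k+2}2^{-\vartheta m}.
\]
This is at most $1/10$ for large $m$.
\end{proof}

\subsection{On the optimal exponent}

We can now compare the two eigenvalues.

\begin{Theorem}\label{Th:lower}
Fix $k\ge3$ and assume ETH. No algorithm computes the spectral norm of symmetric tensors of order $k$ and maximum degree at most $\Delta$, with relative error $2^{-b}$, in time $\phi(\Delta)(n+\tau+b)^{o(\Delta)}$ with $\phi$ computable. The same holds for the largest Z-eigenvalue of $1$-balanced tensors.
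\end{Theorem}
\begin{proof}
By adding isolated vertices to $G$, we may assume that $m$ exceeds any given computable function of $r$. Then Lemma \ref{Lem:read} applies. Both $f_1$ and $f_2$ are $1$-balanced, by Lemma \ref{Lem:bal} for odd $k$ and by Lemma \ref{Lem:root} for even $k$.

Evaluating $f_2=f_1+\gamma h$ at its own maximizer gives $\lambda_2\le\lambda_1+\gamma\rho_L^k(P_*+1/10)$. For the reverse bound, note that $f_1$ is invariant under the rotations
\[
 z_i\mapsto e^{\ii\psi_i}z_i,\qquad y_{ij}\mapsto e^{\ii(\psi_i+\psi_j)}y_{ij},\qquad
 w_{e,\alpha}\mapsto e^{\ii(\alpha_1-\alpha_2)\psi_i+\ii(\alpha_3-\alpha_4)\psi_j}w_{e,\alpha}.
\]
So $f_1$ has a maximizer whose phases maximize $P$. Evaluating $f_2$ there gives $\lambda_2\ge\lambda_1+\gamma\rho_L^k(P_*-1/10)$. Thus
\[
 \Bigl|\frac{\lambda_2-\lambda_1}{\gamma\rho_L^k}-P_*\Bigr|\le\frac1{10}.
\]
The recursion for $\rho_\ell$ gives $\log(1/(\gamma\rho_L^k))\le Cmq^L\le Cm^2$. It also lets us compute $\gamma\rho_L^k$ with relative error $1/(10r^2)$ in time $Cm^{O(1)}$. Hence two spectral norms, each to $b=Cm^2$ bits, determine the integer $P_*$. Since $\Delta=O(r)$ and $n+\tau+b\le Cm^3$, an algorithm as in the statement would contradict Theorem \ref{Th:clique}.
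\end{proof}

\section{Sparse tensors with vertices of large degree}

A graph is $d$-degenerate if its vertices can be numbered so that each has at most $d$ earlier neighbors. Such a numbering is found by repeatedly deleting a vertex of least degree. Planar graphs, graphs of bounded treewidth and shadows of sunflowers have bounded degeneracy, although their degrees are unbounded.

For $k\ge4$, the shadows in Section 5 are $O(1)$-degenerate: delete the variables of positive level first, then the $z_i$, and then $t$. So, under ETH, bounded degeneracy does not permit a running time polynomial in $n,\tau$ and $b$. We show that it still permits every fixed accuracy.

Number the vertices of a $d$-degenerate shadow as above, and write
\[
 f(x)=\sum_{i_1\le\cdots\le i_k}c_{i_1\cdots i_k}x_{i_1}\cdots x_{i_k}.
\]
For $S\subseteq V$, let $f_S$ be the sum of the terms with $i_1,\ldots,i_{k-2}\in S$. It has degree at most two in the variables outside $S$.

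\begin{Lemma}\label{Lem:quad}
Let $A=k!(d+1)^k$. If $\|x\|\le1$, then $|f(x)-f_S(x)|\le A\|\Ten\|\,\|x_{V\setminus S}\|_\infty$.
\end{Lemma}
\begin{proof}
Group the nonzero omitted terms by their prefix $p=(i_1,\ldots,i_{k-1})$. Let $x^p=x_{i_1}\cdots x_{i_{k-1}}$, and let $J_p$ be the set of last indices in the group. By \eqref{banach}, the vector $(c_{pj})_{j\in J_p}$ has norm at most $k!\|\Ten\|$. Hence
\[
 |f(x)-f_S(x)|\le k!\|\Ten\|\Bigl(\sum_p|x^p|^2\Bigr)^{1/2}\Bigl(\sum_p\|x_{J_p}\|^2\Bigr)^{1/2}.
\]
If $p$ ends in $j$, or if $j\in J_p$, then each index of $p$ is $j$ or an earlier neighbor of $j$. For a given $j$, this leaves at most $(d+1)^k$ prefixes. So the second sum is at most $(d+1)^k$. One of $i_1,\ldots,i_{k-2}$ lies outside $S$, and hence $|x^p|\le\|x_{V\setminus S}\|_\infty|x_{i_{k-1}}|$. So the first sum is at most $(d+1)^k\|x_{V\setminus S}\|_\infty^2$.
\end{proof}

We will guess the large entries and maximize the remaining quadratic while keeping its variables small. The rounding step adapts that of Nemirovski et al.\ \cite{NRT}.

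\begin{Theorem}\label{Th:ptas}
Fix $k\ge3$, $d$ and $\varepsilon\in(0,1)$. There is a deterministic polynomial-time algorithm which, for any symmetric tensor with a $d$-degenerate shadow, returns $x\ne0$ with $\Ten x^k/\|x\|^k\ge\lambda(\Ten)-\varepsilon\|\Ten\|$. In particular, the spectral norm of such tensors has a polynomial-time approximation scheme.
\end{Theorem}
\begin{proof}
Take a rational $\eta\in(0,\varepsilon/(10(A+k))]$. Let $x_*$ be a unit maximizer and $S=\{i:|(x_*)_i|>\eta^2\}$, so that $|S|\le\eta^{-4}$. Round the entries of $x_*$ on $S$ toward zero to multiples of $\eta^3$, and call the result $u$. Shrink the remaining part of $x_*$ to a vector $y'$ whose norm $\sigma$ is rounded down to a multiple of $\eta$. Then $x'=(u,y')$ satisfies $\|x'\|\le1$ and $\|x'-x_*\|\le2\eta$. The algorithm tries all possible triples $(S,u,\sigma)$, of which there are polynomially many, and keeps the best output. We analyze the correct triple.

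Write $f_S(u,y)=(1,y)^\T G(1,y)$ with a symmetric matrix $G$ indexed by $\{0\}\cup(V\setminus S)$. Maximize $\langle G,Y\rangle$ subject to
\[
 Y\succeq0,\qquad Y_{00}=1,\qquad\sum_{i\ne0}Y_{ii}=\sigma^2,\qquad Y_{ii}\le\eta^4\quad(i\ne0).
\]
The matrix $(1,y')(1,y')^\T$ is feasible, so an optimal $Y$ has $\langle G,Y\rangle\ge f_S(x')$. Let $J=\operatorname{diag}(-\sigma^2,1,\ldots,1)$. By diagonalizing $Y^{1/2}JY^{1/2}$, we obtain a factorization $Y=XX^\T$ with $X^\T JX$ diagonal. This diagonal matrix has trace zero. Hence, for every sign vector $\xi$, the vector $(z_0,z)=X\xi$ satisfies $\|z\|=\sigma|z_0|$.

Draw $\xi$ from a four-wise independent family of unbiased sign vectors of polynomial size \cite{ABI}. Then $(z_0,z)$ has second moment matrix $Y$, and
\[
 \EX\|z\|_\infty^4\le\sum_{i\ne0}\EX z_i^4\le3\sum_{i\ne0}Y_{ii}^2\le3\eta^4.
\]
Let $\EX'$ denote expectation after weighting each outcome by $z_0^2$, and put $y=z/z_0$. Outcomes with $z_0=0$ have $z=0$ and contribute nothing. Thus $\|y\|=\sigma$, and
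\[
 \EX'f_S(u,y)=\langle G,Y\rangle,\qquad\EX'\|y\|_\infty=\EX\bigl(|z_0|\,\|z\|_\infty\bigr)\le2\eta.
\]
We apply Lemma \ref{Lem:quad} at $(u,y)$ and at $x'$, and then use \eqref{lip}. This gives
\[
 \EX'f(u,y)\ge f(x')-3A\eta\|\Ten\|\ge\lambda(\Ten)-(3A+2k)\eta\|\Ten\|.
\]
The outcomes with $z_0^2<\eta$ have total weight at most $\eta$, so discarding them costs at most $2\eta\|\Ten\|$. Since $\|(u,y)\|=\|x'\|\ge1-2\eta$, normalization costs at most $2k\eta\|\Ten\|$. The best remaining outcome therefore has value at least $\lambda(\Ten)-\varepsilon\|\Ten\|/2$.

We only divide by numbers $|z_0|\ge\sqrt\eta$, and $\|G\|\le n^{O(1)}\|\Ten\|$. So it suffices that the optimality of $Y$ (relative to $\|\Ten\|$), its constraints and the two properties of $X$ hold up to errors $(\eta/n)^{O(1)}$. Standard semidefinite and eigenvalue routines achieve this in polynomial time. For the spectral norm, apply the algorithm to $\Ten$ and $-\Ten$.
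\end{proof}

\section{Conclusion}

For tensors of bounded maximum degree, the spectral norm can be computed globally in time linear in the dimension and polynomial in the number of digits. Under ETH, the best exponent in this polynomial is $\Theta(\Delta)$. The same algorithm answers the question of Chang, Chen and Qi on extreme Z-eigenvalues for adjacency tensors of bounded-degree hypergraphs. If only the degeneracy of the shadow is bounded, an approximation scheme still exists.

These are complexity results. The constants in LEST are large, and we have not implemented it. Theorem \ref{Th:decay} suggests starting a local method such as CEST on small balls of the hypergraph. It remains open whether the factor $\Delta^{O(\Delta^2)}$ can be reduced to $2^{O(\Delta)}$, and whether Theorem \ref{Th:lower} holds for unweighted hypergraphs.

\end{document}
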